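# Reachability in One-Clock Timed Broadcast Protocols Is Undecidable with One Bounded Parameter, Used Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric timed broadcast protocols (PTBP) describe networks of arbitrarily many identical timed processes whose guards contain unknown constants. André, Delahaye, Fournier and Lime showed that state reachability, for some or for all parameter values, is undecidable with one clock per process. Their proof needs an unbounded parameter, and they left the bounded case open. We prove that both problems remain undecidable when the only parameter occurs in a single constraint and ranges over any bounded rational interval with more than one point. In the reconfigurable semantics this constraint is an equality. In the clique semantics it can also be any one of the four inequalities, and the interval may then be bounded or not. In these settings the existence problem is $\Sigma^0_1$-complete and the universality problem is $\Sigma^0_2$-complete. The clique result refutes two decidability claims for protocols with lower-bound and upper-bound parameters. These claims do hold when reception guards contain no parameter.

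**Keywords:** parameterized verification, timed broadcast networks, timing parameters, undecidability

## 1 Introduction

A communication protocol is often designed before its number of participants or its timeouts are known. Both can be treated as parameters. A designer usually knows a range for each timeout, and may use that timeout in only one place. It is natural to hope that such restrictions make verification decidable.

Timed automata [AD94] with unknown constants are called parametric timed automata (PTA) [AHV93]. Whether some parameter valuation makes a state reachable is undecidable for PTA. It is decidable for L/U-PTA, in which each parameter bounds clocks only from below or only from above [HRSV02].

Broadcast networks [DSZ10] make the number of processes a parameter. In the *clique* semantics every message is offered to all processes. In the *reconfigurable* semantics it is offered to an arbitrary subset. With one clock per process and no timing parameter, reachability is decidable in both [ADRST11, AJKS25].

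André, Delahaye, Fournier and Lime [ADFL19] combined the two kinds of parameters in PTBP. They asked whether some network size makes a state reachable for some valuation (∃-EF-existence) or for all valuations (∃-EF-universality). Their main result, Theorem 3 of that paper, is that both problems are undecidable with one clock. The parameter there bounds the counters of a simulated machine, so it must be unbounded. They list as open the case of bounded parameters, the case of unbounded L/U parameters in cliques, and exact synthesis for the decidable classes.

**Contributions.** We consider one clock $x$ and one rational parameter $\lambda$, ranging over an arbitrary fixed interval $I$ with more than one point.

- In both semantics, if $I$ is bounded, a single constraint $x=\lambda$ makes existence $\Sigma^0_1$-complete and universality $\Sigma^0_2$-complete (Theorem 1). This settles the bounded case. For every $I$, the same holds with one upper-bound and one lower-bound constraint, provided for universality that they are not both strict.
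- In the clique semantics, for every $I$, a single *inequality* on $\lambda$ gives the same two completeness results (Theorem 2). This settles the unbounded L/U case. It also contradicts the clique parts of Lemmas 4 and 5 of [ADFL19], which assert decidability for bounded L/U protocols. The monotonicity lemma behind them fails for reception guards (Example 1).
- We identify a hypothesis under which those two lemmas hold (Theorem 3). We then classify one-clock, one-parameter existence by the comparison operators allowed on $\lambda$. We also rule out polyhedral synthesis for one-clock L/U protocols with two bounded parameters.

**Related work.** Apart from [ADFL19], the closest result is by André, Jacobs and Lefaucheux [AJL26]. They prove undecidability for one-clock networks with location guards and invariants, again with an unbounded integer parameter. For a single PTA with unbounded integer parameters, undecidability holds with three clocks and one parameter [BBLS15], and with two clocks and two parameters [TW26]. Miller [Mil00] obtains it for a rational parameter in $[1,2]$, and Doyen [Doy07] obtains it without equality constraints. These PTA constructions use a central control that reads several clocks. A reconfigurable network has no such control, and may contain many copies of each component.

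We reuse several ideas. Storing counters as multiples of a parameter-dependent step follows [Mil00]. Replacing exact values by lower and upper estimates is in the spirit of [Doy07]. From [ADFL19] we take the division into controller and counter processes, the blocking of processes that miss a message, and the use of processes as an exhaustible resource. The new ingredients are a simulation that confines $\lambda$ to one shared timer, and a timer that extracts both outcomes of a comparison from one reception guard.

**Outline.** Section 2 gives the definitions. Section 3 presents the simulation and applies it to the reconfigurable semantics. Section 4 treats cliques, Section 5 treats L/U protocols, and Section 6 concludes.

## 2 Definitions

### 2.1 Notations

An *interval* is a nonempty interval of $\mathbb Q_+$ with rational endpoints, each included or not. The right endpoint may also be $\infty$. An interval is *proper* if it has more than one point. We write $\Sigma^0_1$ and $\Sigma^0_2$ for the first two existential levels of the arithmetical hierarchy. Hardness refers to many-one reductions.

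### 2.2 Parametric timed broadcast protocols

We use the model of [ADFL19] with one clock $x$. A *constraint* has the form $x\bowtie a$, where ${\bowtie}\in\{<,\le,=,\ge,>\}$ and $a$ is a parameter or an element of $\mathbb Q_+$. A *guard* is a conjunction of constraints.

**Definition 1.** A *1-clock PTBP* consists of finite sets of states, messages, parameters and edges, together with an initial state $q_0$. An edge has a source, a guard, an action, an optional reset $x:=0$, and a target. The action is internal ($\epsilon$), a broadcast $!!m$, or a reception $??m$.

We write edges as $q\xrightarrow{g,\ a,\ x:=0}q'$, omitting trivial guards and absent resets. A parameter is an *upper-bound* parameter if it occurs only with $<$ and $\le$, and a *lower-bound* parameter if it occurs only with $>$ and $\ge$. In an *L/U-PTBP* every parameter is of one of these kinds. A *U-PTBP* has only the first kind, and an *L-PTBP* only the second.

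### 2.3 Networks

Fix a size $N$ and a parameter valuation $p$. All $N$ processes start in $q_0$ with clock value $0$. In a step, all clocks advance by the same non-negative real delay. Then one process takes an enabled internal or broadcast edge.

A broadcast of $m$ is offered to some of the other processes. A process that is offered $m$ must take an enabled edge labelled $??m$ if it has one, and is otherwise unchanged. The *reconfigurable* semantics offers $m$ to an arbitrary subset of the other processes. The *clique* semantics offers it to all of them. Every clique execution is therefore a reconfigurable execution.

**Problems considered.** The input is a PTBP, a state $q_f$, and a domain $D$ given by one interval per parameter. Write $\mathrm{Reach}(N,p)$ if some finite execution puts a process in $q_f$. Using maximal executions, as in [ADFL19], gives the same predicate.

- **∃-EF-existence:** $\exists N\ \exists p\in D:\ \mathrm{Reach}(N,p)$.
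- **∃-EF-universality:** $\exists N\ \forall p\in D:\ \mathrm{Reach}(N,p)$.

**Lemma 1.** *In both semantics, ∃-EF-existence is in $\Sigma^0_1$ and ∃-EF-universality is in $\Sigma^0_2$.*

*Proof.* For given $N$ and $p$, the network is a timed automaton with $N$ clocks and rational constants. The condition that no reception is enabled is a Boolean combination of constraints, so it can be split over finitely many edges. Hence $\mathrm{Reach}(N,p)$ is decidable [AD94]. ∎

### 2.4 Two-counter machines

Our machines are deterministic and start with $c_1=c_2=0$. They have four kinds of instructions:

- increment $c_i$ and go to $k'$;
- if $c_i=0$ go to $k'$, otherwise decrement $c_i$ and go to $k''$;
- *mark* and go to $k'$, leaving the counters unchanged;
- halt.

Halting of machines without marks is $\Sigma^0_1$-hard [Min67]. We also need the following fact.

**Lemma 2.** *Given a machine that never halts and performs infinitely many increments, it is $\Sigma^0_2$-hard to decide whether it executes only finitely many marks.*

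*Proof.* Finiteness of a recursively enumerable set is $\Sigma^0_2$-complete [Rog67]. From an index of the set, build a counter machine that runs forever, enumerates the set without repetition, and executes one mark per element. Minsky's translation to two counters [Min67] works instruction by instruction, so it preserves the marks. Finally, insert an increment and a decrement of $c_1$ before every instruction. ∎

## 3 Reconfigurable semantics

This section proves the following theorem. Constraints are counted by their occurrences in the whole protocol.

**Theorem 1.** *Fix a proper interval $I$. Consider 1-clock PTBP with one parameter $\lambda$, ranging over $I$, under one of these restrictions:*

- *(a) $\lambda$ occurs in a single constraint, which is $x=\lambda$;*
- *(b) $\lambda$ occurs in two constraints, $x\lhd\lambda$ and $x\rhd\lambda$, for fixed ${\lhd}\in\{<,\le\}$ and ${\rhd}\in\{>,\ge\}$.*

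*The following hold in the reconfigurable semantics, and also in the clique semantics.*

1. *∃-EF-existence is $\Sigma^0_1$-complete, even if the size is fixed to any $N\ge 11$.*
2. *∃-EF-universality is $\Sigma^0_2$-complete, provided that $I$ is bounded in case (a), and that $\lhd$ and $\rhd$ are not both strict in case (b).*

Choose a rational $r$ in the interior of $I$, with $r>\frac23\sup I$ if $I$ is bounded. Scaling all constants and the parameter by the same positive rational preserves reachability. After dividing by $r$, we may therefore assume in Sections 3 and 4 that

$$1\text{ is interior to }I,\qquad\text{and}\qquad I\subseteq[0,\tfrac32)\ \text{ if }I\text{ is bounded.}$$

We also write $\lambda$ for the value of the parameter. Counters will be stored as multiples of $|\lambda-1|$.

### 3.1 Timers

A *timer* consists of a sign $\sigma\in\{1,-1\}$ and one or two protocol components, each with an idle state. It receives the message $\mathit{start}$, answers with $\mathit{lo}$ or $\mathit{hi}$, and may use private messages. Its components are entered only through internal edges from $q_0$ to their idle states. The rest of the protocol never broadcasts $\mathit{lo}$, $\mathit{hi}$ or a private message.

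Put $\eta=\sigma(\lambda-1)$, and call $\sigma(d-1)$ the *excess* of a duration $d$. Suppose that, in the clique semantics, one process is idle in each component and $\mathit{start}$ is broadcast. The timer *can return* $(m,e)$ if these processes can then broadcast $m$ after a duration $d\in[0,\frac32)$ of excess $e$ and be idle again, sending only private messages in between.

We use three properties.

- **(T1)** In every execution, for every size and every $\lambda$: if $\mathit{lo}$ (resp. $\mathit{hi}$) is broadcast at time $t$, then $\mathit{start}$ was broadcast in an earlier step, at a time $t-d$, where $d\in[0,\frac32)$ has excess at most $\eta$ (resp. at least $\eta$).
- **(T2)** If $0<\eta\le\frac18$, then for every $\delta>0$ and each $m\in\{\mathit{lo},\mathit{hi}\}$, the timer can return some $(m,e)$ with $|e-\eta|<\delta$.
- **(T3)** Let $\lambda\in I$. If $\eta>\frac18$, the timer can return some $(\mathit{lo},e)$ with $\frac18<e\le1$. If $\eta\le0$, it can return some $(\mathit{hi},e)$ with $-1\le e\le0$.

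**Proposition 1.** *Fix a semantics, and a timer that satisfies (T1) in that semantics and (T2). Consider 1-clock PTBP whose only parametric constraints are those of one copy of the timer. Then ∃-EF-existence over $I$ is $\Sigma^0_1$-hard, even for any fixed $N\ge11$. If the timer also satisfies (T3), then ∃-EF-universality over $I$ is $\Sigma^0_2$-hard.*

We first derive the theorem. The proposition is proved in Sections 3.2–3.5.

*Proof of Theorem 1.* By Lemma 1 and Proposition 1, it suffices to give suitable timers. Both timers below have one component, with idle state $t_0$ and the edge $t_0\xrightarrow{??\mathit{start},\ x:=0}t_1$.

**Case (a).** Take $\sigma=1$ and add

$$t_1\xrightarrow{x=\lambda\,\wedge\,x<3/2,\ \epsilon,\ x:=0}t_2,\qquad t_2\xrightarrow{x=0,\ !!\mathit{lo}}t_0,\qquad t_2\xrightarrow{x=0,\ !!\mathit{hi}}t_0 .$$

An answer requires $\lambda<\frac32$ and comes exactly $\lambda$ after a $\mathit{start}$. This gives (T1) in both semantics. Whenever $\lambda<\frac32$, the timer can return $(\mathit{lo},\eta)$ and $(\mathit{hi},\eta)$, which gives (T2). If $I$ is bounded, then $\eta\in[-1,\frac12)$ for all $\lambda\in I$, and (T3) follows.

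**Case (b).** If $(\lhd,\rhd)=(\le,>)$, take $\sigma=-1$ and $(m,m')=(\mathit{hi},\mathit{lo})$. Otherwise take $\sigma=1$ and $(m,m')=(\mathit{lo},\mathit{hi})$. Add

$$t_1\xrightarrow{x\lhd\lambda\,\wedge\,x<3/2,\ !!m}t_0,\qquad t_1\xrightarrow{x\rhd\lambda\,\wedge\,x<3/2,\ !!m'}t_0 .$$

Let $e$ be the excess of the clock value. The parametric constraint for $\mathit{lo}$ reads $e<\eta$ or $e\le\eta$. The one for $\mathit{hi}$ reads $e\ge\eta$, except that it reads $e>\eta$ when both operators are strict. This gives (T1) in both semantics, and (T2).

Suppose the operators are not both strict. For (T3), use any $e\in(\frac18,\min(\eta,\frac12))$ when $\eta>\frac18$, and $e=0$ when $\eta\le0$. ∎

### 3.2 Drift programs

We pass from machines to protocols through an intermediate model.

**Definition 2.** A *drift program* has a finite set $Z$ of registers, each declared *lower* or *upper*, and a finite graph of locations. There is an initial location and a distinct final location, which has no outgoing edge. Every non-final location is of one of two kinds.

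- A *shift location* names a register $z$ and has one outgoing edge, called a shift of $z$.
- A *test location* has outgoing edges labelled by tests of the following forms:
  - $\mathit{true}$ or $\mathit{token}$;
  - $v(z)>c$, with $z$ lower and $c\in\{0,\frac18\}$;
  - $v(z)\le0$, with $z$ upper;
  - a *comparison* $v(z)\le v(z')$, with $z$ upper and $z'$ lower.

An *$\eta$-run* starts in the initial location with $v(z)=0$ for all $z$. A shift of $z$ adds $\eta$ to $v(z)$. A test edge is enabled when its test holds, and $\mathit{true}$ and $\mathit{token}$ always hold. A run is *accepting* if it reaches the final location.

The program is *deterministic for $\eta$* if, in every reachable configuration, at most one enabled edge leads to a non-final location.

The network will underestimate lower registers and overestimate upper ones. The tests are chosen so that a test satisfied by such estimates is also satisfied by the exact values.

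### 3.3 The protocol

Given a drift program and a timer, we build a PTBP that works in rounds. Round $n\ge1$ begins at time $6n$. A register process holding the estimate $w\in[-1,1]$ reports it by broadcasting at time $6n+2+\sigma w$.

The *instruction* of a location $\ell$ is $\mathit{inst}(\ell)=\mathit{go}_z$ if $\ell$ shifts $z$, and $\mathit{inst}(\ell)=\mathit{go}$ if $\ell$ is a test location. Let $\mathit{ans}(z)$ be $\mathit{lo}$ for a lower register and $\mathit{hi}$ for an upper one.

**Initialization.** Unguarded internal edges without reset lead from $q_0$ to the initial location and to the idle states of the timer. We also add

$$q_0\xrightarrow{x=3,\ \epsilon,\ x:=0}\mathit{ready}_z\quad(z\in Z),\qquad q_0\xrightarrow{!!\mathit{tok}}\mathit{spent}.$$

The state $\mathit{spent}$ has no outgoing edge, and $q_0$ has no reception edge.

**Controller.** Each location is a state, and the final location is $q_f$. For each program edge $f$ from $\ell$ to $\ell'$ we add

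$$\ell\xrightarrow{x=6,\ !!\mathit{inst}(\ell),\ x:=0}s_f .$$

If $f$ is a shift or is labelled $\mathit{true}$, then $s_f=\ell'$. Otherwise $s_f$ is a fresh state, with the following edges.

- For $\mathit{token}$: $\ s_f\xrightarrow{x\le3,\ ??\mathit{tok}}\ell'$.
- For $v(z)>c$: $\ s_f\xrightarrow{x\le3\,\wedge\,\sigma(x-2)>c,\ ??\mathit{tick}_z}\ell'$.
- For $v(z)\le0$: $\ s_f\xrightarrow{x\le3\,\wedge\,\sigma(x-2)\le0,\ ??\mathit{tick}_z}\ell'$.
- For $v(z)\le v(z')$: $\ s_f\xrightarrow{x\le3,\ ??\mathit{tick}_y}s'_f\xrightarrow{x\le3,\ ??\mathit{tick}_{y'}}\ell'$. Here $s'_f$ is fresh, and $(y,y')$ is $(z,z')$ if $\sigma=1$ and $(z',z)$ if $\sigma=-1$.

Since $\sigma$ is fixed, the conditions on $\sigma(x-2)$ are ordinary constraints with rational constants.

**Register $z$, when not shifted.** For every instruction $m\ne\mathit{go}_z$:

$$\mathit{ready}_z\xrightarrow{2\le x\le4,\ ??m}\mathit{plain}_z\xrightarrow{x=5,\ !!\mathit{tick}_z,\ x:=0}\mathit{back}_z\xrightarrow{x=1,\ \epsilon,\ x:=0}\mathit{ready}_z .$$

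**Register $z$, when shifted.**

$$\mathit{ready}_z\xrightarrow{2\le x\le4,\ ??\mathit{go}_z}\mathit{armed}_z\xrightarrow{x=5,\ !!\mathit{start},\ x:=0}\mathit{wait}_z\xrightarrow{x<3/2,\ ??\mathit{ans}(z),\ x:=0}\mathit{ready}_z .$$

A shift thus replaces a delay of exactly $1$ by a delay supplied by the timer. Only the timer mentions $\lambda$. We call a process in the states of register $z$ a *$z$-process*.

### 3.4 Correctness of the simulation

An execution may contain many controllers, many timers, and many $z$-processes with different estimates. Messages may also be lost. The first lemma shows that none of this leads to a false conclusion.

**Lemma 3 (soundness).** *Assume (T1), and let the program be deterministic for $\eta$. If $\mathrm{Reach}(N,\lambda)$ holds, then the program has an accepting $\eta$-run with at most $N$ token edges.*

*Proof.* Let $(\ell_1,v_1),(\ell_2,v_2),\dots$ be the unique maximal $\eta$-run through non-final locations. If it ends at index $n$, we still define $v_{n+1}$, by applying to $v_n$ the shift of $\ell_n$ if there is one. Write $\preceq_z$ for $\le$ if $z$ is lower, and for $\ge$ if $z$ is upper.

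We prove four statements by simultaneous induction on the steps of a network execution.

1. Every instruction is broadcast at a time $6n$ with $n\ge1$, by a controller that has followed the run to $\ell_n$. In particular the instruction is $\mathit{inst}(\ell_n)$.
2. If a $z$-process broadcasts at time $t$, then $t=6n+2+\sigma w$, where $\ell_n$ is defined, $|w|\le1$ and $w\preceq_z v_n(z)$. The message is $\mathit{start}$ exactly when $\ell_n$ shifts $z$.
3. If a process enters $\mathit{ready}_z$ at time $t$, then for some $n\ge0$ we have $t\in[6n+1,6n+\frac92)$ and $t=6n+3+\sigma w$ with $w\preceq_z v_{n+1}(z)$.
4. If a controller completes a program edge that it began at time $6n$, then this edge is enabled in $(\ell_n,v_n)$.

*Statement 1.* A controller resets its clock only when it broadcasts an instruction, which requires $x=6$. So its $n$-th instruction is sent at time $6n$. By Statement 4, each edge it has completed was enabled. By determinism, it has followed the run to $\ell_n$.

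*Statement 2.* By Statement 3, the process last entered $\mathit{ready}_z$ at a time

$$t'=6j+3+\sigma w\in[6j+1,6j+\tfrac92),\qquad w\preceq_z v_{j+1}(z).$$

It then received an instruction at a time $6n$ with $2\le 6n-t'\le4$. Hence $6n\in[6j+3,6j+\frac{17}2)$, which forces $n=j+1$. Its clock was then $3-\sigma w\in[2,4]$, so $|w|\le1$. It broadcasts at time $t'+5=6n+2+\sigma w$. The instruction it received was $\mathit{inst}(\ell_n)$, and this determines the message.

*Statement 3.* For the edge from $q_0$, take $n=0$ and $w=0$.

For the edge from $\mathit{back}_z$, apply Statement 2 to the tick that the process sent one time unit earlier. It gives $t=6n+3+\sigma w\in[6n+2,6n+4]$ and $w\preceq_z v_n(z)=v_{n+1}(z)$.

Now consider the edge from $\mathit{wait}_z$. By Statement 2, the process sent $\mathit{start}$ at a time in $[6n+1,6n+3]$, where $\ell_n$ shifts $z$. Its guard gives $t\in[6n+1,6n+\frac92)$. It receives $\mathit{ans}(z)$ at time $t$. By (T1), some process, possibly another one, sent $\mathit{start}$ at a time

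$$t-d\in(6n-\tfrac12,\ 6n+\tfrac92),$$

where the excess $e$ of $d$ satisfies $e\preceq_z\eta$.

This interval meets $[6j+1,6j+3]$ only for $j=n$. By Statement 2, the sender belongs to the register shifted by $\ell_n$, which is $z$. Moreover $t-d=6n+2+\sigma w'$ with $w'\preceq_z v_n(z)$. Since $d=1+\sigma e$,

$$t=6n+3+\sigma(w'+e),\qquad w'+e\preceq_z v_n(z)+\eta=v_{n+1}(z).$$

*Statement 4.* Only tests on registers need an argument. The guard $x\le3$ restricts the controller's receptions to $[6n,6n+3]$. By Statement 2, a $\mathit{tick}_z$ received at clock value $x$ therefore belongs to round $n$, and $w_z=\sigma(x-2)$ satisfies $w_z\preceq_z v_n(z)$.

For the test $v(z)>c$ we get $v_n(z)\ge w_z>c$. For the test $v(z)\le0$ we get $v_n(z)\le w_z\le0$. For a comparison, the order of the two receptions gives $w_z\le w_{z'}$ for either sign $\sigma$. Hence $v_n(z)\le w_z\le w_{z'}\le v_n(z')$. This ends the induction.

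By Statements 1 and 4, a controller that reaches $q_f$ has followed an accepting $\eta$-run. It received a separate broadcast of $\mathit{tok}$ for each token edge. Each process broadcasts $\mathit{tok}$ at most once, so there are at most $N$ such edges. ∎

For the converse, take a path $\pi$ of the program from the initial to the final location. Assign to each shift on $\pi$ a pair $(m,e)$ that the timer can return. A shift of $z$ is *faulty* if $m\ne\mathit{ans}(z)$. At each point of $\pi$, let $w(z)$ be the sum of the values $e$ assigned so far to shifts of $z$. The assignment is *valid* if:

- no register is shifted or tested after a faulty shift of that register;
- $|w(z)|\le1$ holds throughout, for all $z$;
- every test on $\pi$ holds for $w$, and every comparison holds strictly.

**Lemma 4 (completeness).** *If $\pi$ has $k$ token edges and a valid assignment, then $\mathrm{Reach}(N,\lambda)$ holds in both semantics for all $N\ge|Z|+3+k$.*

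*Proof.* It suffices to build a clique execution. At time $0$, one process becomes the controller and one enters each timer component. At time $3$, one process enters each $\mathit{ready}_z$. The others, at least $k$ of them, stay in $q_0$, where no message affects them.

We maintain the following invariant at time $6n$. The controller is at the source of the $n$-th edge of $\pi$, with clock $6$. The timer is idle. For each register $z$ that has had no faulty shift, the $z$-process is in $\mathit{ready}_z$ with clock $3-\sigma w(z)\in[2,4]$. This holds for $n=1$.

At time $6n$ the controller begins the $n$-th edge, and all these register processes receive its instruction. Each of them broadcasts at time $6n+2+\sigma w(z)$. Those not shifted return to $\mathit{ready}_z$ one time unit later.

Suppose the edge shifts $z$ and is assigned $(m,e)$. Exactly one $\mathit{start}$ is sent in this round, and we let the timer return $(m,e)$. If the shift is not faulty, the $z$-process enters $\mathit{ready}_z$ at time $6n+3+\sigma(w(z)+e)$. If it is faulty, the process ignores the answer and stays in $\mathit{wait}_z$. Its guard $x<\frac32$ is false in all later rounds.

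Suppose the edge is a test. A $\mathit{true}$ edge is already complete. For a token edge, a process still in $q_0$ sends $\mathit{tok}$ right after the instruction. For a test on registers, $\mathit{tick}_z$ arrives when the controller's clock is $2+\sigma w(z)\le3$. By validity the controller's guards hold, and the two ticks of a comparison arrive in the required order.

No other reception is enabled, so the clique semantics forces no further move. All these actions end before time $6n+\frac92$, and the invariant holds at time $6(n+1)$. The controller thus follows $\pi$ to $q_f$. ∎

We will use one consequence several times.

**(∗)** *Let $0<\eta\le\frac18$ and assume (T2). Suppose an accepting $\eta$-run keeps all values in $[0,\frac12]$, uses no test $v(z)\le0$, and satisfies its comparisons strictly. Then its path has a valid assignment.*

Indeed, the run satisfies finitely many strict inequalities. By (T2), each shift can be given the right answer with $e$ as close to $\eta$ as we wish. Sufficiently small errors preserve these inequalities and keep $|w(z)|\le1$.

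### 3.5 Encoding two-counter machines

*Proof of Proposition 1.* Given a machine $M$, we build a drift program $P_M$ with lower registers $A_i^-,B_i^-$ and upper registers $A_i^+,B_i^+$, for $i=1,2$. Thus $|Z|+3=11$. To *raise* $A_i$ is to shift $A_i^-$ and then $A_i^+$, and likewise for $B_i$.

**Prologue.** Raise $B_1$, pass the test $v(B_1^-)>0$, raise $B_2$, and go to the first instruction of $M$.

**Increment of $c_i$.** Raise $A_i$ twice.

**Zero-test and decrement of $c_i$.** Use a test location with two edges. The edge $v(A_i^+)\le v(B_i^-)$ leads to $k'$. The edge $v(B_i^+)\le v(A_i^-)$ leads to two raises of $B_i$ and then to $k''$.

**Mark.** Take a token edge.

**Halt.** This is the final location.

If $\eta\le0$, the run blocks in the prologue. Let $\eta>0$, and suppose that $a_i$ increments and $b_i\le a_i$ decrements of $c_i$ have been simulated. Then

$$v(A_i^\pm)=2a_i\,\eta,\qquad v(B_i^\pm)=(2b_i+1)\,\eta .$$

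So the first edge of a zero-test is enabled exactly when $a_i=b_i$, and the second exactly when $a_i>b_i$. The enabled comparison is strict, by parity. Hence $P_M$ is deterministic for every $\eta$. For $\eta>0$ it simulates $M$ faithfully, along a path that does not depend on $\eta$.

**Existence.** Let $M$ have no marks, and take the protocol of $P_M$. If $\mathrm{Reach}(N,\lambda)$ holds for some $N$ and $\lambda$, Lemma 3 gives an accepting run. Then $\eta>0$ and $M$ halts.

Conversely, suppose $M$ halts, and let $s$ be the number of shifts on the accepting path. Since $1$ is interior to $I$, there is a $\lambda\in I$ with $0<\eta\le\frac1{8s}$. By (∗) and Lemma 4, $\mathrm{Reach}(N,\lambda)$ holds for all $N\ge11$. This proves $\Sigma^0_1$-hardness, also for each fixed $N\ge11$.

**Universality.** Let $M$ be as in Lemma 2. We obtain $P'_M$ from $P_M$ by two additions.

- After each shift of a lower register $z$, insert a test location. Its edge $v(z)>\frac18$, called an *overflow edge*, leads to the final location. Its edge $\mathit{true}$ continues the program.
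- At the prologue location that tests $v(B_1^-)>0$, add an edge $v(B_1^+)\le0$ to the final location.

The program $P'_M$ is still deterministic for every $\eta$. We claim that its protocol satisfies ∃-EF-universality if and only if $M$ executes finitely many marks.

Suppose $M$ executes $k<\infty$ marks. We show $\mathrm{Reach}(11+k,\lambda)$ for every $\lambda\in I$. By Lemma 4, it suffices to give a path with at most $k$ token edges and a valid assignment.

- *Case $\eta>\frac18$.* Shift $B_1^-$ with the pair $(\mathit{lo},e)$ from (T3), and take the overflow edge.
- *Case $\eta\le0$.* Assign the pair $(\mathit{hi},e)$ from (T3) to each of the first two shifts, taking the $\mathit{true}$ edge between them. The shift of $B_1^-$ is faulty, but that register is not used again. We have $w(B_1^+)=e\le0$, so we can take the edge $v(B_1^+)\le0$.
- *Case $0<\eta\le\frac18$.* Since $M$ increments infinitely often, some lower register eventually exceeds $\frac18$ in the $\eta$-run. Take the overflow edge the first time this happens. An upper register never exceeds its lower partner, so all values stay in $[0,\frac14]$. At most $k$ token edges are used, and (∗) applies.

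Now suppose $M$ executes infinitely many marks, and fix any $N$. Let $s$ be the number of shifts before the $(N+1)$-th token edge of the faithful simulation. Choose $\lambda\in I$ with $0<\eta\le\frac1{8s}$. No overflow edge is enabled before that token edge. The edge $v(B_1^+)\le0$ is disabled, and $M$ does not halt. So every accepting $\eta$-run has more than $N$ token edges. By Lemma 3, $\mathrm{Reach}(N,\lambda)$ fails.

The claim follows, and Lemma 2 gives $\Sigma^0_2$-hardness. ∎

**Remark 1.** In the $\Sigma^0_2$-hard cases, the least suitable network size has no computable bound, even with an oracle for halting. For a fixed $N$, such an oracle decides whether $\mathrm{Reach}(N,\lambda)$ holds for all $\lambda\in I$. A bound on $N$ would let it decide a $\Sigma^0_2$-hard problem.

## 4 Clique

In a clique, a process that has *not* moved after a broadcast knows that its reception guard was false. An upper bound in a reception guard can therefore act as a lower bound.

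**Example 1.** Consider the U-PTBP with edges

$$q_0\xrightarrow{x=1,\ !!a}s_1\xrightarrow{!!b}s_2,\qquad q_0\xrightarrow{x=0,\ \epsilon}q_1,\qquad q_1\xrightarrow{x\le\lambda,\ ??a}\mathit{dead},\qquad q_1\xrightarrow{??b}q_f .$$

Every $b$ is preceded by an $a$ sent at time $1$. If $\lambda\ge1$, that broadcast empties $q_1$, and $q_1$ cannot be entered again. If $\lambda<1$, two processes suffice to reach $q_f$. So in the clique semantics $q_f$ is reachable exactly when $\lambda<1$.

Increasing an upper-bound parameter can thus destroy reachability, contrary to the monotonicity stated in [ADFL19, Lemma 3]. The same effect is enough for undecidability.

**Theorem 2.** *Fix a proper interval $I$, bounded or not, and ${\bowtie}\in\{<,\le,\ge,>\}$. Consider 1-clock PTBP in the clique semantics whose only parameter $\lambda$ ranges over $I$ and occurs in a single constraint $x\bowtie\lambda$, placed on a reception edge. Then ∃-EF-existence is $\Sigma^0_1$-complete, even for any fixed $N\ge11$, and ∃-EF-universality is $\Sigma^0_2$-complete.*

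*Proof.* By Lemma 1 and Proposition 1, it suffices to give a timer with this single parametric constraint that satisfies (T1) in the clique semantics, (T2) and (T3).

Take $\sigma=1$ if ${\bowtie}\in\{<,\ge\}$, and $\sigma=-1$ otherwise. Let a duration $d$ have excess $e$.

- If $\bowtie$ is strict, then $d\bowtie\lambda$ is equivalent to $e<\eta$. Put $(m_{\rm yes},m_{\rm no})=(\mathit{lo},\mathit{hi})$.
- If $\bowtie$ is non-strict, then $d\bowtie\lambda$ is equivalent to $e\ge\eta$. Put $(m_{\rm yes},m_{\rm no})=(\mathit{hi},\mathit{lo})$.

The timer has two components, and private messages $\mathit{probe}$ and $\mathit{close}$.

**Prober**, with idle state $u_0$:

$$u_0\xrightarrow{!!\mathit{probe},\ x:=0}u_1\xrightarrow{x=0,\ !!\mathit{close}}u_0 .$$

**Sensor**, with idle state $t_0$:

$$t_0\xrightarrow{??\mathit{start},\ x:=0}t_1,$$

$$t_1\xrightarrow{x\bowtie\lambda\,\wedge\,0<x<3/2,\ ??\mathit{probe},\ x:=0}t_2\xrightarrow{x=0,\ !!m_{\rm yes}}t_0,$$

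$$t_1\xrightarrow{0<x<3/2,\ ??\mathit{close},\ x:=0}t_3\xrightarrow{x=0,\ !!m_{\rm no}}t_0 .$$

We check (T1), allowing any number of probers and sensors. Suppose a sensor answers at time $t$. It left $t_1$ at time $t$ with a clock value $d\in(0,\frac32)$. So it received $\mathit{start}$ at time $t-d$ and stayed in $t_1$ in between.

If the answer is $m_{\rm yes}$, then $d\bowtie\lambda$ holds by the guard.

If the answer is $m_{\rm no}$, the sensor received $\mathit{close}$ at time $t$. The sender had broadcast $\mathit{probe}$ in an earlier step, also at time $t$. Since $d>0$, the sensor was already in $t_1$ at that step, with clock value $d$. It was offered the probe and did not move. Hence $d\bowtie\lambda$ is false.

In both cases, the answer is $\mathit{lo}$ only if $e<\eta$, and $\mathit{hi}$ only if $e\ge\eta$. This proves (T1).

Conversely, let $e\in(-\frac12,\frac12)$. The prober can send its two messages exactly $1+\sigma e$ time units after $\mathit{start}$, and the sensor can answer at once. So the timer can return $(\mathit{lo},e)$ if $e<\eta$, and $(\mathit{hi},e)$ if $e\ge\eta$. This gives (T2). For (T3), use any $e\in(\frac18,\min(\eta,\frac12))$ when $\eta>\frac18$, and $e=0$ when $\eta\le0$. ∎

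The protocols of Theorem 2 are U-PTBP or L-PTBP. Taking $I=[0,1]$ refutes the clique parts of Lemmas 4 and 5 of [ADFL19]. Taking $I=\mathbb Q_+$ answers the question on unbounded L/U parameters raised there.

## 5 1-clock L/U-PTBP

The monotonicity argument of [HRSV02, ADFL19] remains valid when no process can observe the failure of a parametric guard. We repeat it with this hypothesis made explicit, and allow unbounded intervals.

It relies on one known fact. For 1-clock protocols without parameters, it is decidable whether a given state is reachable for some network size. This holds for cliques by [ADRST11], and for the reconfigurable semantics by [AJKS25], where it is called lossy broadcast.

**Theorem 3.** *Consider 1-clock L/U-PTBP, either in the reconfigurable semantics, or in the clique semantics with no parameter in a reception guard.*

1. *∃-EF-existence is decidable for all interval domains, bounded or not.*
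2. *∃-EF-universality is decidable if the interval of each upper-bound parameter has a least element and that of each lower-bound parameter has a greatest element.*

*Proof.* Suppose we change the parametric constraints so that all edges taken in a given finite execution remain enabled when they are taken. Then the execution can be replayed. In the reconfigurable semantics, offer each message only to the processes that received it. In the clique semantics, the reception guards have not changed.

For (2), let $p_0$ assign the stated least and greatest elements. By replay, $\mathrm{Reach}(N,p_0)$ implies $\mathrm{Reach}(N,p)$ for all $p\in D$. Since $p_0\in D$, it suffices to test the parameter-free protocol given by $p_0$.

For (1), we build a parameter-free protocol $\mathcal N^*$.

- Let $\lambda$ be an upper-bound parameter whose interval has supremum $b$. If $b$ is attained, substitute it for $\lambda$. If $b$ is finite and not attained, replace each constraint on $\lambda$ by $x<b$. If $b=\infty$, delete these constraints.
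- Let $\lambda$ be a lower-bound parameter whose interval has infimum $a$. If $a$ is attained, substitute it for $\lambda$. Otherwise replace each constraint on $\lambda$ by $x>a$.

Every execution under some $p\in D$ can be replayed in $\mathcal N^*$. Conversely, a finite execution of $\mathcal N^*$ takes edges at finitely many clock values. Let $p\in D$ use each attained endpoint, and values sufficiently close to the other endpoints, or sufficiently large when $b=\infty$. All edges taken then remain enabled, so the execution can be replayed under $p$. It therefore suffices to test $\mathcal N^*$. ∎

For the existence problem, the three theorems give a complete classification by comparison operators.

**Corollary 1.** *Fix a proper interval $I$ and a nonempty set $O\subseteq\{<,\le,=,\ge,>\}$. Consider 1-clock PTBP with one parameter, which ranges over $I$ and occurs only with operators from $O$. In the clique semantics, ∃-EF-existence is undecidable for every $O$. In the reconfigurable semantics, it is decidable if and only if $O\subseteq\{<,\le\}$ or $O\subseteq\{>,\ge\}$.*

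*Proof.* If $O$ is contained in neither set, it contains $=$ or one operator from each set. Theorem 1 then applies in both semantics. Otherwise, Theorem 2 applies to cliques and Theorem 3 to the reconfigurable semantics. ∎

Even where Theorem 3 applies, the successful valuations cannot be synthesized in the usual form. We use the parameter-splitting argument of [JLR15].

**Corollary 2.** *Consider 1-clock L/U-PTBP with two parameters $\lambda^l,\lambda^u\in[0,1]$ and no parameter in a reception guard. In either semantics, it is undecidable whether*

$$S=\{p\in D:\exists N\ \mathrm{Reach}(N,p)\}$$

*meets the line $\lambda^l=\lambda^u$. Hence no algorithm computes $S$ as a finite union of rational polyhedra.*

*Proof.* Take the protocols built for existence in Theorem 1(b), with $I=[0,1]$ and the operators $\le$ and $\ge$. Both parametric constraints lie on broadcast edges. Replace them by $x\le\lambda^u$ and $x\ge\lambda^l$. Then $S$ meets the line exactly when the original protocol satisfies ∃-EF-existence. ∎

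## 6 Conclusion

Bounding the parameter does not make reachability decidable for 1-clock PTBP, however short the proper interval is and even if the parameter is used once. In cliques, the L/U restriction does not help either when reception guards may contain the parameter. Table 1 summarizes the results.

| Constraints on $\lambda$ | Reconfigurable, existence | Reconfigurable, universality | Clique, existence | Clique, universality |
|---|---|---|---|---|
| One equality | $\Sigma^0_1$-complete | $\Sigma^0_2$-complete¹ | $\Sigma^0_1$-complete | $\Sigma^0_2$-complete¹ |
| One upper and one lower bound | $\Sigma^0_1$-complete | $\Sigma^0_2$-complete² | $\Sigma^0_1$-complete | $\Sigma^0_2$-complete² |
| One inequality, on a reception | decidable | decidable³ | $\Sigma^0_1$-complete | $\Sigma^0_2$-complete |
| Only upper or only lower bounds, none on a reception | decidable | decidable³ | decidable | decidable³ |

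**Table 1.** ∃-EF problems with one clock and one parameter in a proper interval $I$. ¹If $I$ is bounded. ²If the two bounds are not both strict. ³Under the endpoint condition of Theorem 3(2).

We do not settle ∃-EF-universality for L/U-PTBP in the reconfigurable semantics when that endpoint condition fails, a question already raised in [ADFL19]. Our $\Sigma^0_2$-hardness proof in the reconfigurable semantics also leaves out a single equality over an unbounded interval, and a pair of strict bounds.
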